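\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\mleq}{\preccurlyeq}
\newcommand{\mgeq}{\succcurlyeq}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
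\DeclareMathOperator{\rank}{rank}

\title{Adjoint free least squares by random descent\\
at a linear rate that depends only on the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear least squares problems in which the map
$A\colon\RR^d\to\RR^m$ can only be evaluated forward and only a few vectors
can be stored. Random descent converges linearly in this setting, but its
rate, like that of its accelerated variants, deteriorates with the condition
number. We show that in exact arithmetic this dependence can be removed by a
different choice of search directions. For every $A$ of rank $r$ and every
right hand side, consistent or not, our method reduces the expected excess of
the least squares functional by a factor $\varepsilon$ with
$O(r\log(2r)\log(2/\varepsilon))$ forward evaluations. It stores $O(m+d)$
numbers and needs no prior information on $A$. A variant with polylogarithmically
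many vectors needs only nearly linear work per evaluation. For fixed
accuracy, the number of evaluations is worst-case optimal up to the factor
$\log(2r)$. The directions are built from null vectors of sliding windows of
random constraints, which a single Lanczos recurrence approximates one after
another. We make no claim about floating point arithmetic.
\end{abstract}

\noindent\textbf{Key words.} least squares problems, adjoint free methods,
random descent, Lanczos recurrence

\noindent\textbf{AMS subject classifications.} 65F10, 65F20, 68W20

\section{Introduction}

\subsection{Problem statement}

Let $A\in\RR^{m\times d}$ have rank $r\ge1$ and let $b\in\RR^m$. We want to solve
\begin{equation}\label{eq:ls}
\min_{v\in\RR^d}\tfrac12\norm{Av-b}^2
\end{equation}
under the restrictions posed by Lorenz, Schneppe and Tondji~\cite{LST}:
\begin{itemize}
\item The only access to $A$ is a routine $v\mapsto Av$. We call one use of it
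an \emph{evaluation}.
\item There is memory for only a few vectors of length $m$ or $d$.
\item No routine for $A^T$ is available.
\end{itemize}
The shape and the rank of $A$ are arbitrary, and $b$ need not lie in the range.
With $P$ the orthogonal projection onto $\rg(A)$, we measure progress by the excess
\[
\Phi(v):=\norm{Av-b}^2-\min_w\norm{Aw-b}^2=\norm{Av-Pb}^2 .
\]

Random descent draws a direction $x$ and minimizes exactly along it:
\begin{equation}\label{eq:rd}
v^{k+1}=v^k+\frac{\scp{b-Av^k}{Ax}}{\norm{Ax}^2}\,x .
\end{equation}
The main result of~\cite[Section~3.2]{LST} is the linear convergence of this
iteration for isotropic directions. The contraction factor is at most
$1-\sigma_{\min}(A)^2/(c\norm A^2)$, where $c\ge d$ depends on the distribution,
and a refined factor is given in terms of $M=\EE(xx^T/\norm{Ax}^2)$.
The singular values enter because the image $Ax$ of an isotropic vector is far
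from isotropic.

Our starting point is that one can prescribe the \emph{image} of a direction
by constraints. Take independent random vectors $s_1,s_2,\dots\in\RR^m$ and let
$x_j$ satisfy
\begin{equation}\label{eq:window}
Ax_j\ne0,\qquad \scp{s_i}{Ax_j}=0\quad\text{for } i=j+1,\dots,j+r-1 .
\end{equation}
The line spanned by $Ax_j$ depends on $A$ only through $\rg(A)$, and for normally
distributed $s_i$ it is uniformly distributed in $\rg(A)$. A single $x_j$ is too
expensive for what it gains, since it requires the solution of a linear system.
However, consecutive windows in~\eqref{eq:window} differ by the exchange of one
constraint. We show that \emph{all} of $x_0,\dots,x_{r-1}$ can be approximated,
one after another, with $O(r)$ evaluations in total. We also show that their
correlation costs only a logarithm when~\eqref{eq:rd} is run with
\begin{equation}\label{eq:direction}
x=\sum_{j=0}^{r-1}\frac{\scp{b-Av^k}{Ax_j}}{\norm{Ax_j}^2}\,x_j .
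\end{equation}

\subsection{Related work}

Random descent belongs to the sketch-and-project family~\cite{GR}, whose rates
are governed by expected projections; see~\cite{DR} for a sharp analysis.
Weighted coordinate directions~\cite{LL} and normal directions~\cite{GR,Yue}
need $O(\norm A_F^2/\sigma_{\min}(A)^2)$ steps per digit. The bounds without
a condition number for such methods are sublinear, like the recent $O(1/k)$
rate for the last Kaczmarz iterate~\cite{DD}. The best accelerated bound known
to us is due to Yue, Yang, Fang and Lin~\cite[Theorem~3]{Yue}. For injective $A$,
their zeroth-order heavy ball method needs $O(\norm A_*/\sigma_{\min}(A))$ steps
per digit, provided that the nuclear norm $\norm A_*$ and $\sigma_{\min}(A)$ are
known. This ratio is at least $r$ and is unbounded for every $r\ge2$.

The condition number can be avoided at a quadratic price. One product with $A^T$
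can be assembled from $d$ evaluations, so conjugate gradients on the normal
equations~\cite{HS} terminate after $O(dr)$ evaluations in exact arithmetic.
Randomized preconditioning~\cite{RT} stores a dense matrix of order at least $r$.
Table~\ref{tab} compares the methods that respect our restrictions.

Transpose-free Lanczos methods~\cite{Freund,BRZ,CPV} treat square systems.
For \emph{consistent} systems, the randomized methods of Wiedemann~\cite{W} and
of Kaltofen and Saunders~\cite{KS} find a solution in exact arithmetic with
linearly many evaluations and linear storage; see also~\cite{EK}. For
$b\notin\rg(A)$ they do not solve~\eqref{eq:ls}, because a compressed square
system $SAv=Sb$ yields an oblique projection of $b$ instead of $Pb$. The new
content of our result therefore concerns the inconsistent case. From this
literature we take the computation of Lanczos coefficients from moments and the
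computation of rank and determinant. Random multipliers that make pivoting
unnecessary are studied in~\cite{KS,PQY}. Saving operations by means of a
small parameter is familiar from approximate matrix multiplication~\cite{Bini}.
We are not aware of an earlier use of the graded recurrence of
Section~\ref{sec:graded} or of the directions~\eqref{eq:direction}.

Lower bounds for forward-only methods are given in~\cite{DEM,HHT}, and bounds for
square systems in terms of the location of the eigenvalues in~\cite{CEMMU}.
In particular, Derezi\'nski, Epperly and Meyer~\cite[Theorem~1.2]{DEM} show that,
for large $d$, a randomized method needs at least $d/2$ evaluations to
reach $\norm{Av-b}\le\frac12\norm b$ with probability $\frac23$ for all orthogonal
$d\times d$ matrices, whatever its memory.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Method & Order of the number of evaluations\\
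\midrule
Random descent, isotropic directions \cite{LST} & $d\,\kappa^2\log(2/\varepsilon)$\\
Normal or weighted coordinate directions \cite{LL,GR,Yue}
 & $\norm A_F^2\,\sigma_{\min}(A)^{-2}\log(2/\varepsilon)$\\
Zeroth-order heavy ball method \cite{Yue}
 & $\norm A_*\,\sigma_{\min}(A)^{-1}\log(2\kappa/\varepsilon)$\\
Conjugate gradients with assembled adjoint & $d\,r$\\
Algorithm~\ref{alg} below & $r\log(2r)\log(2/\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for reaching $\EE\,\Phi(v)\le\varepsilon\,\Phi(0)$ in exact
arithmetic with $O(m+d)$ stored numbers, where $\kappa=\norm A/\sigma_{\min}(A)$.}
\label{tab}
\end{table}

\subsection{Contribution}

\begin{itemize}
\item We give directions for which random descent satisfies
\[
\EE\,\Phi(v^k)\le\Bigl(1-\frac{c}{\log(2r)}\Bigr)^k\Phi(v^0)
\]
for all $A$ and $b$, with an absolute constant $c>0$ and at most $6r$ evaluations
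per step (Theorem~\ref{thm:main}). The condition number enters neither the
rate nor a prefactor nor a start-up phase.
\item The method stores $O(m+d)$ numbers and needs neither the rank nor any
spectral bound as input. For $r=d$ and fixed accuracy, it lowers the best bound
without a condition number that we know in this setting from $O(d^2)$ to
$O(d\log d)$ evaluations. The lower bound of~\cite{DEM} is $d/2$.
\item With polylogarithmically many vectors, the work per evaluation is nearly
linear in $m+d$. Up to logarithms, the total cost then equals that of $r$
conjugate gradient steps \emph{with} access to the adjoint.
\end{itemize}
Like the finite termination of conjugate gradients, these results depend
essentially on exact arithmetic; see Section~\ref{sec:limits}.

\section{Notation and basic results}\label{sec:notation}

We write $\norm\cdot$ for the Euclidean and the spectral norm, $\norm\cdot_F$ for
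the Frobenius norm, $\mleq$ for the Loewner order and $\sigma_{\min}$ for the
smallest positive singular value. The orthogonal projection onto a subspace $F$
is $P_F$. Logarithms are natural. Quotients such as $yy^T/\norm y^2$, and those
in~\eqref{eq:rd} and~\eqref{eq:direction}, are zero if the denominator vanishes.

Storage is counted in real numbers. Arithmetic operations, square roots,
comparisons and draws of uniform or normal random numbers are exact and have unit
cost. Appending zero rows to $A$ and $b$ changes neither $r$ nor $\Phi$, so we
assume throughout that $m$ exceeds a sufficiently large absolute constant.

We recall the classical moment form of the Lanczos recurrence
(cf.~\cite{BRZ,CPV}). Let $G\in\RR^{N\times N}$, $f,g\in\RR^N$, $0<\gamma<1$ and
\begin{equation}\label{eq:moments}
D=\diag(1,\gamma,\dots,\gamma^{N-1}),\qquad B=DG,\qquad \mu_j=g^TB^{j+1}Df .
\end{equation}
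Then
\begin{equation}\label{eq:hankel}
\mu_{i+j}=\bigl((DG^T)^iDg\bigr)^T\,G\,\bigl(B^jDf\bigr).
\end{equation}
Let $\cL$ be the linear functional on polynomials with $\cL(t^j)=\mu_j$, and put
$\Delta_k=\det(\mu_{i+j})_{0\le i,j<k}$ and $\Delta_0=1$. If
$\Delta_1,\dots,\Delta_k\ne0$, then for each $j\le k$ there is a unique monic
polynomial $p_j$ of degree $j$ with $\cL(t^ip_j)=0$ for $i<j$. By Cramer's rule,
$h_j:=\cL(t^jp_j)=\Delta_{j+1}/\Delta_j$. With $a_j=\cL(t^{j+1}p_j)/h_j$ we have
\begin{equation}\label{eq:rec}
p_{j+1}=(t-a_j+a_{j-1})\,p_j-\frac{h_j}{h_{j-1}}\,p_{j-1},\qquad 0\le j<k,
\end{equation}
where $p_{-1}=0$, $a_{-1}=0$ and $h_{-1}=1$. This is verified by applying
$\cL(t^i\,\cdot)$, $i\le j$, to the right hand side.

Thus $p_k$ and the coefficients in~\eqref{eq:rec} are obtained from
$\mu_0,\dots,\mu_{2k-1}$ with $O(k^2)$ operations and $O(k)$ storage, and $h_k$
additionally needs $\mu_{2k}$. Each moment costs one product with $G$. Afterwards,
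\eqref{eq:rec} generates the \emph{Lanczos vectors}
\[
z_j=p_{j-1}(B)\,Df,\qquad j=1,2,\dots,
\]
with one product with $G$ each, and only the last two have to be kept. No
product with $G^T$ is formed.

\section{Convergence results}

We first say what we need from the random constraints. For a random vector
$s\in\RR^m$ and a subspace $F\subseteq\RR^m$, the counterpart of the matrix $M$
of~\cite{LST} is
\[
M_F:=\EE\Bigl(\frac{P_Fss^TP_F}{\norm{P_Fs}^2}\Bigr).
\]

\begin{assumption}\label{ass}
There are $c_0\ge1$ and a known $\theta\in(0,1]$ such that:
\begin{enumerate}
\item[(i)] $\EE(ss^T)=I_m$.
\item[(ii)] Every subspace $F$ of dimension $n\ge1$ satisfies
\[
M_F\mgeq\frac1{c_0n}P_F,\qquad
\norm[\Big]{M_F-\frac1nP_F}\le\frac{c_0}n\Bigl(\frac1{\sqrt n}+\frac1{\log m}\Bigr).
\]
\item[(iii)] $\PP(|\scp sz|<\theta)\le m^{-4}$ for every unit vector $z$.
\end{enumerate}
\end{assumption}

A standard normal vector qualifies, with $M_F=P_F/n$, but we cannot store $r$ of
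them. The following two distributions have short descriptions.

\begin{example}\label{ex}\leavevmode
\begin{enumerate}
\item \textbf{Dense sampling.} Let $\omega_0,\dots,\omega_7$ be independent and
uniform on the complex unit circle, and let $s$ have the entries
\[
s(j)=\sqrt2\,\operatorname{Re}\prod_{l=0}^7\omega_l^{\binom jl},\qquad j=0,\dots,m-1 .
\]
By Pascal's rule, the entries can be generated in order with seven complex
multiplications each. A matrix with $N$ such rows takes $O(N)$ storage and is
applied with $O(Nm)$ operations.

\item \textbf{Sparse sampling.} Let $L$ be the smallest power of two with
$L\ge3m\log m$. Draw $2m$ rows of the $L\times L$ Walsh--Hadamard matrix
(entries $\pm1$) independently and uniformly. Let
$\Psi=[\psi_1,\dots,\psi_L]\in\RR^{m\times L}$ consist of the first $m$ distinct
ones, divided by $\sqrt L$, and put $\Psi=0$ if there are fewer. Given $\Psi$, let
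\[
s=\sqrt{L/q}\,\sum_{a=1}^q\chi_a\psi_{i_a},
\]
with standard normal $\chi_a$ and uniform indices $i_a$, all independent. The
number $q=O(\log^8m)$ is fixed in the proof of Lemma~\ref{lem:sparse}. A matrix
with $N$ such rows and a common $\Psi$ takes $O(L+Nq)$ storage and is applied
with $O(L\log L+Nq)$ operations.
\end{enumerate}
\end{example}

The first is a version of the polynomial construction of variables with limited
independence~\cite{Joffe}. The second follows the pattern of the fast
Johnson--Lindenstrauss transform~\cite{AC}, with a frame that obeys an uncertainty
principle as in~\cite{LV}. We verify Assumption~\ref{ass} for both in
Section~\ref{sec:sampling}.

\subsection{Sliding windows}

Let $s_1,s_2,\dots$ be independent copies of $s$. For $0\le j\le r-1$, let $\Pi_j$
be the orthogonal projection onto
\[
\rg(A)\cap\{s_{j+1},\dots,s_{j+r-1}\}^\perp
\]
if this space is a line, and $\Pi_j=0$ otherwise. Put $W=\sum_{j=0}^{r-1}\Pi_j$.
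If all these spaces are lines, the direction~\eqref{eq:direction} has the image
$Ax=W(b-Av^k)$.

\begin{lemma}\label{lem:window}
Under Assumption~\ref{ass} it holds, with $\Gamma=\exp(8c_0^2)$, that
\[
\EE(W)\mgeq\Gamma^{-1}P,\qquad \EE(W^2)\mleq2\Gamma^3\log(2r)\,P .
\]
\end{lemma}

\begin{proof}
\emph{Cutting} a subspace $F$ by $s$ means replacing it by $F\cap s^\perp$ if
$P_Fs\ne0$, and by $\{0\}$ otherwise. If $\dim F=n\ge2$, the expected projection
after one cut is $\pi P_F-M_F$, where
\[
\pi=\PP(P_Fs\ne0)=\trace(M_F)\in[1-m^{-4},1]
\]
by (iii). Write an eigenvalue of $\pi P_F-M_F$ on $F$ as $\lambda\frac{n-1}n$.
It is a sum of $n-1$ eigenvalues of $M_F$ on $F$, so $\lambda\ge1/c_0$ by (ii).
Moreover,
\[
|\lambda-1|\le2\delta_n,\qquad
\delta_n:=\frac{c_0}n\Bigl(\frac1{\sqrt n}+\frac1{\log m}\Bigr)+m^{-4}.
\]
Hence $|\log\lambda|\le2c_0\delta_n$. Note that $\sum_{n=2}^m\delta_n\le4c_0$.

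Now let $F'$ arise from an $n$-dimensional $F$ by $l\le n-1$ independent cuts.
Then $F'$ is the intersection of $F$ with the $l$ orthogonal complements if that
intersection has dimension $n-l$, and $F'=\{0\}$ otherwise. In particular, the
order of the cuts is irrelevant. Conditioning on one cut after another gives
\begin{equation}\label{eq:cuts}
\Gamma^{-1}\,\frac{n-l}n\,P_F\mleq\EE(P_{F'})\mleq\Gamma\,\frac{n-l}n\,P_F .
\end{equation}
With $F=\rg(A)$ and $l=r-1$ we get $\EE(\Pi_j)\mgeq P/(\Gamma r)$, which proves
the first claim.

For the second, let $j\le k$ and $n=k-j+1$. The windows $j$ and $k$ share the
$r-n$ vectors $s_{k+1},\dots,s_{j+r-1}$. Let $F$ arise from $\rg(A)$ by cutting
with these, so that $F=\{0\}$ or $\dim F=n$. Each of $\Pi_j$ and $\Pi_k$ results
from $n-1$ further cuts, and the two sets of further vectors are disjoint.
Conditionally on the shared vectors, $\Pi_j$ and $\Pi_k$ are therefore independent
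(for $j=k$ they are deterministic) and have the same mean $\bar\Pi$.
By~\eqref{eq:cuts} we have $0\mleq\bar\Pi\mleq\frac\Gamma nP_F$. A second use
of~\eqref{eq:cuts} gives
\[
\EE(\Pi_j\Pi_k)=\EE(\Pi_k\Pi_j)=\EE(\bar\Pi^2)
\mleq\frac{\Gamma^2}{n^2}\,\EE(P_F)\mleq\frac{\Gamma^3}{nr}\,P .
\]
It remains to sum, using
$\sum_{j,k=0}^{r-1}(|j-k|+1)^{-1}\le r(1+2\log r)\le2r\log(2r)$.
\end{proof}

\subsection{Elimination by a graded Lanczos recurrence}\label{sec:graded}

We return to the setting of~\eqref{eq:moments}. Let $G_j$, $G_j'$ and $G_j''$ be
the leading $j\times j$ blocks of $G$, $[f,G]$ and $[g,G^T]$, and set
$\det G_0=1$. If $\det G_{j-1}\ne0$, there is a unique $u_j\in\RR^N$ with
\begin{equation}\label{eq:u}
(u_j)_j=1,\qquad (u_j)_i=0\ \text{ for } i>j,\qquad (Gu_j)_i=0\ \text{ for } i<j .
\end{equation}
These are the vectors of Gaussian elimination by column operations, which would
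normally compute each of them from all its predecessors. For small $\gamma$,
a three-term recurrence approximates them.

\begin{lemma}\label{lem:graded}
Let $k\le N$ and $\Lambda\ge1$. Assume that $G_j,G_j',G_j''$ are invertible for
$1\le j\le k$, and that their inverses, as well as $[f,G]$ and $[g,G^T]$, have
norm at most $\Lambda$. If $0<\gamma\le1/(24\Lambda^4)$, then
$\Delta_1,\dots,\Delta_k\ne0$, and for each $j\le k$ the Lanczos vector $z_j$ is a
nonzero multiple of a vector $\tilde u_j$ with
\[
\norm{\tilde u_j-u_j}\le32\Lambda^4\gamma\,\norm{u_j}.
\]
\end{lemma}

\begin{proof}
Put $\eta=4\Lambda^2\gamma\le1/(6\Lambda^2)$. We use repeatedly that if a matrix
has an inverse of norm at most $\Lambda$, then every matrix within distance
$1/(2\Lambda)$ of it has an inverse of norm at most $2\Lambda$.

We first show by induction on $j\le k$ that
$K_j=\operatorname{span}\{Df,\dots,B^{j-1}Df\}$ is the range of a matrix
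\[
X_j=\begin{pmatrix}I_j\\E_j\end{pmatrix},\qquad\norm{E_j}\le\eta .
\]
With $X_0$ empty, we have $K_j=\rg(DZ)$ for $Z=[f,GX_{j-1}]$, and
$\norm Z\le\Lambda(1+\eta)\le2\Lambda$. Split $Z$ into its first $j$ rows $Z_1$
and the rest $Z_2$, and split $D=\diag(D_1,D_2)$ accordingly. Since
$\norm{Z_1-G_j'}\le\Lambda\eta\le1/(2\Lambda)$, we have
$\norm{Z_1^{-1}}\le2\Lambda$. So we may take $E_j=D_2Z_2Z_1^{-1}D_1^{-1}$, and
\[
\norm{E_j}\le\gamma^j\cdot4\Lambda^2\cdot\gamma^{-(j-1)}=\eta .
\]
(For $j=N$ the block $E_j$ is empty.) The same argument for $G^T$ and $g$ shows
that the span of $(DG^T)^iDg$, $0\le i<j$, is the range of a matrix $Y_j$ of the
same form.

For $i,j\le k$, the matrix $Y_i^TGX_j$ differs from the leading $i\times j$ block
of $G$ by at most
\begin{equation}\label{eq:pert}
\Lambda(2\eta+\eta^2)\le3\Lambda\eta\le1/(2\Lambda).
\end{equation}
In particular, $Y_j^TGX_j$ is invertible. Both Krylov spaces have dimension $j$,
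so by~\eqref{eq:hankel} the Hankel matrix of order $j$ equals $Y_j^TGX_j$ up to
invertible factors. Hence $\Delta_j\ne0$.

As $p_{j-1}$ is monic and $\dim K_j=j$, the vector $z_j$ is a nonzero element of
$K_j$. For $j=1$ the claim follows with $\tilde u_1=X_1$, so let $j\ge2$.
The relations $\cL(t^ip_{j-1})=0$ for $i<j-1$ say that $Y_{j-1}^TGz_j=0$.
Let $H=Y_{j-1}^TGX_j$, let $H_1$ consist of its first $j-1$ columns, and let
$\zeta$ consist of the first $j$ entries of $u_j$. By~\eqref{eq:pert}
and~\eqref{eq:u},
\[
\norm{H_1^{-1}}\le2\Lambda,\qquad\norm{H\zeta}\le3\Lambda\eta\norm\zeta .
\]
The kernel of $H$ is therefore spanned by
\[
\tilde\zeta=\zeta-\begin{pmatrix}H_1^{-1}H\zeta\\0\end{pmatrix},
\qquad\text{and}\qquad
\norm{\tilde\zeta-\zeta}\le6\Lambda^2\eta\norm\zeta\le\norm\zeta .
\]
Thus $z_j$ is a nonzero multiple of $\tilde u_j=X_j\tilde\zeta$, and
\[
\norm{\tilde u_j-u_j}\le\norm{\tilde\zeta-\zeta}+\eta\norm{\tilde\zeta}
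\le8\Lambda^2\eta\norm{u_j}.\qedhere
\]
\end{proof}

To choose $\gamma$ we need the rank and some lower bound on a smallest singular
value. The bound may be very crude, since the size of $\gamma$ does not affect the
number of evaluations. The next lemma follows the approach of~\cite{W,KS}.

\begin{lemma}[Setup]\label{lem:setup}
With $5r+1$ evaluations, $O(m+d)$ storage and $O(r(m+d)\log(m+d))$ operations one
can almost surely compute $r$, a number $\sigma\in(0,1]$ and a description of a
matrix $R\in\RR^{d\times r}$ such that all $r$ singular values of $\hat A=AR$ lie
in $[\sigma,1]$. In particular, $\rg(\hat A)=\rg(A)$. A product with $R$ takes
$O(d\log(2d))$ operations.
\end{lemma}

\begin{proof}
Let $n=\min(m,d)$, draw $\alpha\sim\cN(0,I_m)$ and $\beta\sim\cN(0,I_d)$, and put
\[
U=\Bigl(\frac{\alpha_i}{i+j}\Bigr)_{i,j}\in\RR^{m\times n},\qquad
V=\Bigl(\frac{\beta_i}{i+j}\Bigr)_{i,j}\in\RR^{d\times n},\qquad G=U^TAV .
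\]
Up to diagonal factors, $U$ and $V$ are Hankel matrices, so they and their
transposes are applied by the fast Fourier transform in linear storage.
All minors of the Cauchy matrix $(1/(i+j))$ are nonzero. By the Cauchy--Binet
formula, $\det G_j$ is therefore a polynomial in $(\alpha,\beta)$ in which the
coefficient of $\prod_{i\in I}\alpha_i\prod_{i\in J}\beta_i$, for $|I|=|J|=j$, is
a nonzero multiple of the minor $\det A_{I,J}$. Hence $G_1,\dots,G_r$ are almost
surely invertible.

Draw $f,g\sim\cN(0,I_n)$. The determinant $\det G_j'$ is a linear form in $f$ in
which $f_j$ has the coefficient $\pm\det G_{j-1}$, and likewise for $\det G_j''$
and $g$. So $G_j'$ and $G_j''$ are almost surely invertible for $j\le r$. By
Lemma~\ref{lem:graded}, the polynomials $\gamma\mapsto\Delta_j$, $j\le r$, are then
not identically zero. For $\gamma$ uniform in $(0,1)$ we thus have
$\Delta_1,\dots,\Delta_r\ne0$ almost surely, whereas $\Delta_{r+1}=0$
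by~\eqref{eq:hankel} and $\rank G\le r$. Therefore $r$ is the first index with
$h_r=0$, and it is found with $2r+1$ evaluations.

For the same reason, the recurrence for $G_r$ (with $N=r$ and new $f,g,\gamma$)
almost surely reaches $p_r$, after $2r$ evaluations. By the Cayley--Hamilton
theorem and the uniqueness of $p_r$, this is the characteristic polynomial of
$DG_r$. So $|\det G_r|=|p_r(0)|/\det D$ is known.

Let $U_r$ and $V_r$ consist of the first $r$ columns of $U$ and $V$. Compute
$\phi=\norm{AV_r}_F$ with $r$ evaluations and set $R=V_r/\phi$. Then
$\norm{\hat A}\le1$, $G_r=\phi\,U_r^T\hat A$ and
$\norm{U_r}\le\sqrt r\norm\alpha$. Hence the product of the $r$ singular values of
$\hat A$ is at least
\[
\sigma:=\frac{|\det G_r|}{(\phi\sqrt r\norm\alpha)^r}>0 .
\]
Since none of them exceeds one, each is at least $\sigma$.
\end{proof}

\subsection{Random descent}

To turn elimination into a sliding window we append slack variables. Each
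elimination step after the $r$th then imposes one new constraint, while a new
slack variable releases the oldest one.

\begin{algorithm}[Random descent with sliding windows]\label{alg}
Compute $r$, $R$ and $\sigma$ by Lemma~\ref{lem:setup} and set
\[
\hat A=AR,\qquad N=2r-1,\qquad
\Lambda=\Bigl(\frac{m^4}{\sigma\theta}\Bigr)^r,\qquad
\gamma=\frac1{32\Lambda^6},\qquad v^0=0 .
\]
For $k=0,1,2,\dots$ do the following, with fresh randomness in each iteration
(including a fresh $\Psi$ for sparse sampling).
\begin{enumerate}
\item Draw $S\in\RR^{N\times m}$ with rows $s_1^T,\dots,s_N^T$ as in
Example~\ref{ex}, and $f,g\sim\cN(0,I_N)$. With the standard basis vectors
$e_i\in\RR^N$, define implicitly
\[
G=[\,S\hat A,\ e_1,\dots,e_{r-1}\,]\in\RR^{N\times N}.
\]
\item Compute $\mu_0,\dots,\mu_{2N-3}$ and the coefficients of~\eqref{eq:rec} up
to $p_{N-1}$. If a division by zero occurs, set $v^{k+1}=v^k$ and skip steps 3
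and 4.
\item Generate $z_1,\dots,z_N$ one after another. With $\xi_j\in\RR^r$ the first
$r$ entries of $z_{r+j}$ and $y_j=\hat A\xi_j$, accumulate
\[
x=R\sum_{j=0}^{r-1}\frac{\scp{b-Av^k}{y_j}}{\norm{y_j}^2}\,\xi_j .
\]
\item Obtain $v^{k+1}$ by the line search~\eqref{eq:rd} along $x$.
\end{enumerate}
\end{algorithm}

We have $Ax=\widetilde W(b-Av^k)$ with
$\widetilde W=\sum_jy_jy_j^T/\norm{y_j}^2$. This matrix is close to $W$.

\begin{lemma}\label{lem:approx}
Let $s_1,\dots,s_N$ be independent copies of a vector that satisfies
Assumption~\ref{ass}. There is an event $\cE$ with $\PP(\cE)\ge1-9m^{-2}$ on which
step~2 does not break down and $\norm{\widetilde W-W}\le m^{-3}$.
\end{lemma}

\begin{proof}
We check the hypotheses of Lemma~\ref{lem:graded} with $k=N$. Recall that $r\le m$.

\emph{Norms.} The variable $\norm S_F^2+\norm f^2+\norm g^2+r$ has mean
$Nm+2N+r\le3m^2$, so it exceeds $m^4$ with probability at most $3m^{-2}$.
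Otherwise, $S$, $[f,G]$ and $[g,G^T]$ have norm at most $m^2\le\Lambda$.

\emph{Leading minors.} Each $\det G_j$ equals $\pm\det(S_I\hat A_l)$, where
$\hat A_l$ consists of the first $l=\min(j,r)$ columns of $\hat A$, and $S_I$ of
the rows of $S$ with index in $I=\{j-l+1,\dots,j\}$. For $j>r$ this follows by
expanding along the slack columns. The singular values of $\hat A_l$ are at least
$\sigma$. Gram--Schmidt orthogonalization of the projections of these rows onto
$\rg(\hat A_l)$ therefore gives
\[
|\det G_j|\ge\sigma^l\prod_{i\in I}\norm{P_{F_i}s_i},\qquad
F_i=\rg(\hat A_l)\cap\{s_a:a\in I,\ a<i\}^\perp .
\]
The space $F_i$ is nonzero and independent of $s_i$, so
$\PP(\norm{P_{F_i}s_i}<\theta)\le m^{-4}$ by (iii). Except with probability
$Nrm^{-4}\le2m^{-2}$, we thus have $|\det G_j|\ge(\sigma\theta)^r$ for all $j$.

\emph{Bordered minors.} Given $G$, the variables $\det G_j'$ and $\det G_j''$ are
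centered normal with standard deviation at least $|\det G_{j-1}|$. Except with
probability $2Nm^{-3}\le4m^{-2}$, all of them have modulus at least
$m^{-3}|\det G_{j-1}|$.

Let $\cE$ be the event that none of the three exceptions occurs. On $\cE$, every
$X\in\{G_j,G_j',G_j''\}$ satisfies
\[
\norm{X^{-1}}\le\frac{\norm X^{j-1}}{|\det X|}
\le m^{2(N-1)+3}(\sigma\theta)^{-r}\le\Lambda .
\]
So Lemma~\ref{lem:graded} applies, and in particular there is no breakdown.

Fix $0\le j\le r-1$, write $u_{r+j}=(\xi,\zeta)\in\RR^r\times\RR^{r-1}$, and put
$y=\hat A\xi$. By~\eqref{eq:u} we have $\zeta_i=0$ for $i>j$ and
\[
\zeta_i=-\scp{s_i}y\quad(1\le i\le j),\qquad
\scp{s_i}y=0\quad(j<i\le j+r-1).
\]
It follows that
$1\le\norm{u_{r+j}}\le(\sigma^{-1}+m^2)\norm y\le\Lambda\norm y$. So $y$ is a
nonzero vector in $\rg(A)\cap\{s_{j+1},\dots,s_{j+r-1}\}^\perp$. This space is a
line because $\det G_{r+j}\ne0$, and hence $\Pi_j=yy^T/\norm y^2$. By
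Lemma~\ref{lem:graded} and $\norm{\hat A}\le1$, the computed vector $y_j$ is a
nonzero multiple of some $\tilde y$ with
\[
\norm{\tilde y-y}\le32\Lambda^5\gamma\norm y=\Lambda^{-1}\norm y\le m^{-4}\norm y .
\]
The distance between the projections onto two lines is the sine of their angle,
so $\norm{y_jy_j^T/\norm{y_j}^2-\Pi_j}\le m^{-4}$. Summing over $j$ finishes the
proof.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let
$A\in\RR^{m\times d}$ have rank $r\ge1$, let $b\in\RR^m$, and let $(v^k)_k$ be
generated by Algorithm~\ref{alg} with either sampling scheme from
Example~\ref{ex}. Then $\Phi(v^k)$ is nonincreasing and
\begin{equation}\label{eq:main}
\EE\,\Phi(v^k)\le\Bigl(1-\frac c{\log(2r)}\Bigr)^k\Phi(v^0),\qquad k\ge0 .
\end{equation}
The setup and each iteration use at most $6r$ evaluations of $A$ and none of
$A^T$. Their further costs are as follows.
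\begin{enumerate}
\item With dense sampling, $O(m+d)$ numbers are stored, and the setup and each
iteration take $O(r^2m+r(m+d)\log(m+d))$ operations.
\item With sparse sampling, $O((m+d)\log^8(m+d))$ numbers are stored, and the setup
and each iteration take $O(r(m+d)\log^8(m+d))$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
The line search never increases $\Phi$. We condition on the setup and on $v^k$,
and suppose first that the rows of $S$ are independent copies of a vector
that satisfies Assumption~\ref{ass} with an absolute constant $c_0$.
Let $\rho=P(b-Av^k)$, so that $\Phi(v^k)=\norm\rho^2$. Since all $y_j$ lie in
$\rg(A)$, we have $Ax=\widetilde W\rho$ on $\cE$. Comparing the exact line search
with a fixed stepsize $\tau>0$ gives
\begin{equation}\label{eq:gain}
\Phi(v^k)-\Phi(v^{k+1})\ge
\one_{\cE}\bigl(2\tau\scp\rho{\widetilde W\rho}-\tau^2\norm{\widetilde W\rho}^2\bigr).
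\end{equation}
We now use Lemmas~\ref{lem:window} and~\ref{lem:approx}, the bound
$\norm W\le r\le m$, and $m\ge20\Gamma$, which we may assume by
Section~\ref{sec:notation}. They yield
\begin{align*}
\EE\bigl(\one_{\cE}\scp\rho{\widetilde W\rho}\bigr)
&\ge\Bigl(\frac1\Gamma-\frac9m-\frac1{m^3}\Bigr)\norm\rho^2
\ge\frac{\norm\rho^2}{2\Gamma},\\
\EE\bigl(\one_{\cE}\norm{\widetilde W\rho}^2\bigr)
&\le2\,\EE\norm{W\rho}^2+2m^{-6}\norm\rho^2\le5\Gamma^3\log(2r)\norm\rho^2 .
\end{align*}
With $\tau=1/(10\Gamma^4\log(2r))$ in~\eqref{eq:gain} we obtain
\[
\EE\bigl(\Phi(v^k)-\Phi(v^{k+1})\bigr)\ge\frac{\Phi(v^k)}{20\Gamma^5\log(2r)} .
\]
For dense sampling, our supposition holds by Lemma~\ref{lem:dense} below. For
sparse sampling, Lemma~\ref{lem:sparse} shows that it holds conditionally on
$\Psi$, for a set of $\Psi$ of probability at least $\frac12$. For all other $\Psi$
the decrease is still nonnegative. Taking total expectations and iterating
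proves~\eqref{eq:main} with $c=1/(40\Gamma^5)$.

One iteration needs one evaluation for the residual, $2N-2$ for the moments, $N$
for the Lanczos vectors and one for $Ax$. Here we use that $y_j$ is an intermediate
result of the product $Gz_{r+j}$. The total is $3N<6r$, and the setup needs
$5r+1\le6r$. Besides the descriptions of $S$ and $R$, we keep $O(N)$ scalars and a
fixed number of vectors. Each evaluation is accompanied by $O(m+d)$ operations and
at most one product with each of $S$ and $R$, and the recurrence coefficients cost
$O(N^2)$ operations. The stated costs now follow from Example~\ref{ex} and
Lemma~\ref{lem:setup}.
\end{proof}

\begin{corollary}
For $\varepsilon,p\in(0,1)$, Algorithm~\ref{alg} reaches
$\Phi(v^k)\le\varepsilon\norm{Pb}^2$ with probability at least $1-p$ after
$O\bigl(r\log(2r)\log\frac2{\varepsilon p}\bigr)$ evaluations. If $A$ is injective
and $\hat v$ solves~\eqref{eq:ls}, then
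\[
\EE\norm{v^k-\hat v}^2\le\frac{\norm A^2}{\sigma_{\min}(A)^2}
\Bigl(1-\frac c{\log(2r)}\Bigr)^k\norm{\hat v}^2 .
\]
\end{corollary}

\begin{proof}
The first claim is Markov's inequality applied to~\eqref{eq:main}. The second
follows from $\Phi(v)=\norm{A(v-\hat v)}^2$.
\end{proof}

\begin{remark}
The one-step estimate holds from every starting point. One can therefore insert $r$
ordinary random descent steps after each iteration, and the contraction factors
multiply. Up to a constant factor in the number of evaluations, the combined method
also retains the linear rates of~\cite{LST}. This matters only for well conditioned
problems, where these rates can be better by the factor $\log(2r)$.
\end{remark}

\subsection{Estimates for the sampling schemes}\label{sec:sampling}

\begin{lemma}[Dense sampling]\label{lem:dense}
Dense sampling satisfies Assumption~\ref{ass} with an absolute constant $c_0$ and
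$\theta=(3m^5)^{-m}$.
\end{lemma}

\begin{proof}
For distinct $j_1,\dots,j_8$, the integer matrix
$\bigl(\binom{j_a}l\bigr)_{1\le a\le8,\,0\le l\le7}$ is invertible. So every
nontrivial monomial with integer exponents in the eight numbers
$\prod_l\omega_l^{\binom{j_a}l}$ has mean zero, and these numbers are independent
and uniform on the circle. Hence any eight entries of $s$ are independent. The
entries are symmetric and bounded by $\sqrt2$, with second moment $1$ and fourth
moment $\frac32$. This gives (i).

For (ii), let $z\in F$ be a unit vector, $X=\scp zs^2$ and $Y=\norm{P_Fs}^2\ge X$.
Then $z^TM_Fz=\EE(X/Y)$. Polynomials of degree at most eight in $s$ have the same
mean as for fully independent entries. Expanding gives
\[
\EE X=1,\qquad\EE X^2\le3,\qquad
\EE(XY)=n+2-\tfrac32\sum_iz_i^2(P_F)_{ii}\le n+2 .
\]
For fully independent entries, the Hanson--Wright
inequality~\cite[Theorem~1.1]{RV} gives
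$\PP(|Y-n|>t)\le2\exp(-c'\min(t^2/n,t))$ with an absolute constant $c'>0$.
Therefore $\EE(Y-n)^4=O(n^2)$, and this bound carries over to $s$. By the
Cauchy--Schwarz inequality,
\[
\EE(X/Y)\ge\frac{(\EE X)^2}{\EE(XY)}\ge\frac1{n+2}.
\]
In the other direction,
\[
\frac XY\le\frac Xn+\frac{2X|Y-n|}{n^2}+\one_{\{Y<n/2\}} .
\]
The Cauchy--Schwarz and Markov inequalities now give
$\EE(X/Y)\le\frac1n+O(n^{-3/2})$. This proves (ii).

For (iii), fix a unit vector $z$ and condition on $\omega_2,\dots,\omega_7$. Then
$\scp sz=\sqrt2\operatorname{Re}(\omega_0\,p(\omega_1))$, where $p$ is a polynomial
of degree less than $m$ whose coefficient vector has Euclidean norm one. Write
$p(\omega)=a\prod_i(\omega-\zeta_i)$. The sum of the moduli of the coefficients is
at least $1$ and at most $|a|\prod_i(1+|\zeta_i|)$. Let $t=m^{-5}$. Each event
$|\omega_1-\zeta_i|<t$ has probability at most $t$. If none occurs, then
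\[
1+|\zeta_i|\le2+|\omega_1-\zeta_i|\le\tfrac3t\,|\omega_1-\zeta_i|
\]
for all $i$, and so $|p(\omega_1)|\ge(t/3)^{m-1}$. Finally,
$|\operatorname{Re}(\omega_0p(\omega_1))|<t|p(\omega_1)|$ has probability at most
$\frac2\pi\arcsin t\le t$. Thus $|\scp sz|\ge(t/3)^m=\theta$ except with
probability $mt=m^{-4}$.
\end{proof}

For sparse sampling we use two published results. The first is a consequence of
the restricted isometry property of bounded orthonormal
systems~\cite[Theorem~12.31]{FR}. There is an absolute constant $C_1$ such that,
if $\ell\ge C_1t\log^4L$, a matrix $H$ of $\ell$ independent uniformly drawn rows
of the $L\times L$ Walsh--Hadamard matrix satisfies
\begin{equation}\label{eq:rip}
\norm{Hx}^2\le\tfrac32\,\ell\,\norm x^2
\quad\text{for all $x$ with at most $t$ nonzero entries}
\end{equation}
with probability at least $1-L^{-\log^3L}$. The second is the matrix Chernoff
bound~\cite[Theorem~1.1]{Tropp}. If $C$ is a sum of independent positive
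semidefinite $n\times n$ matrices of norm at most $\beta$, and $\norm{\EE C}\le1$,
then
\begin{equation}\label{eq:chernoff}
\PP(\norm C\ge\lambda)\le n\,(e/\lambda)^{\lambda/\beta}\qquad(\lambda\ge e).
\end{equation}

\begin{lemma}[Sparse sampling]\label{lem:sparse}
For a suitable $q=O(\log^8m)$, the following holds with probability at least
$\frac12$ over $\Psi$. The conditional distribution of $s$ satisfies
Assumption~\ref{ass} with an absolute constant $c_0$ and $\theta=m^{-5}$.
\end{lemma}

\begin{proof}
Put
\[
\delta=\frac1{\log m}\le\frac18,\qquad \eta=\frac{\delta^3}{12},\qquad
t=\Bigl\lfloor\frac{2m}{C_1\log^4L}\Bigr\rfloor,\qquad
q=\Bigl\lceil\frac L{t\eta}\Bigr\rceil=O(\log^8m).
\]
The expected number of coinciding pairs among the $2m$ drawn rows is at most
$2m^2/L\le m/4$. So at least $m$ rows are distinct with probability at least
$\frac34$. Together with~\eqref{eq:rip} and $3m/L\le\delta$, this shows that with
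probability at least $\frac12$
\begin{equation}\label{eq:frame}
\sum_{i=1}^L\psi_i\psi_i^T=I_m,\qquad
\sum_{i\in T}\psi_i\psi_i^T\mleq\delta I_m\quad\text{whenever }|T|\le t .
\end{equation}
Fix such a $\Psi$. Then (i) holds.

Let $\dim F=n$ and $T=\{i:\norm{P_F\psi_i}^2>n/t\}$. Since
$\sum_i\norm{P_F\psi_i}^2=n$, we have $|T|\le t$. Put $w=P_Fs$, and let $w_0$ be
the part of this sum with $i_a\notin T$. Given the indices, $w_0$ and $w-w_0$ are
independent centered normal vectors, and $w$ and $w_0$ have the covariances
\[
C=\frac Lq\sum_{a=1}^qP_F\psi_{i_a}\psi_{i_a}^TP_F,\qquad
C_0=\frac Lq\sum_{a=1}^q\one_{\{i_a\notin T\}}P_F\psi_{i_a}\psi_{i_a}^TP_F .
\]
By~\eqref{eq:frame}, $\EE C=P_F$ and $(1-\delta)P_F\mleq\EE C_0\mleq P_F$. The $q$
terms of $C_0$ are independent, and each has trace and norm at most $\eta n$.

\emph{Lower bound.} Let $z\in F$ be a unit vector and
$\nu=z^T\EE(C_0)z\ge1-\delta$. Then $\EE(\scp zw\scp z{w_0})=\nu$. The formula for
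fourth moments of normal vectors gives
\[
\EE\bigl(\scp z{w_0}^2\norm w^2\bigr)
=\EE\bigl(z^TC_0z\,\trace C+2z^TC_0^2z\bigr)\le\nu\,(n+2+3\eta n).
\]
In the last step, products of terms with different $a$ contribute at most
$\nu(n+2)$, and those with equal $a$ at most $3\eta n\nu$. By the Cauchy--Schwarz
inequality, $\nu^2\le z^TM_Fz\cdot\nu(n+2+3\eta n)$. Hence
\begin{equation}\label{eq:low}
M_F\mgeq\frac{1-\delta}{n+2+3\eta n}\,P_F .
\end{equation}

\emph{Upper bound.} Let $\lambda=6+\delta n$. The scalar Chernoff bound
and~\eqref{eq:chernoff} give
\begin{equation}\label{eq:tails}
\PP\bigl(\trace C_0<(1-2\delta)n\bigr)\le e^{-\delta^2/(2\eta)}=m^{-6},\qquad
\PP(\norm{C_0}\ge\lambda)\le m\,2^{-\delta/\eta}\le m^{-6}.
\end{equation}
Let $n\ge48$ and consider indices for which neither event occurs. By concavity
of the logarithm, for all $\tau\ge0$,
\[
\det(I+2\tau C)\ge\det(I+2\tau C_0)\ge(1+2\tau\lambda)^{(1-2\delta)n/\lambda}.
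\]
We write $\norm w^{-2}=\int_0^\infty e^{-\tau\norm w^2}\,d\tau$ and take the
expectation over the normal coefficients:
\begin{align*}
\EE_\chi\frac{ww^T}{\norm w^2}
&=\int_0^\infty C(I+2\tau C)^{-1}\det(I+2\tau C)^{-1/2}\,d\tau\\
&\mleq\frac C{(1-2\delta)n-2\lambda}=\frac C{(1-4\delta)n-12}.
\end{align*}
The last denominator is at least $n/4$. For all other indices we use
$ww^T/\norm w^2\mleq P_F$. Therefore
\[
M_F\mleq\Bigl(\frac1{(1-4\delta)n-12}+2m^{-6}\Bigr)P_F\qquad(n\ge48).
\]
Together with~\eqref{eq:low}, and with $M_F\mleq P_F$ for $n<48$, this proves (ii).

For (iii), apply~\eqref{eq:tails} to the line $F$ spanned by $z$. Except with
probability $m^{-6}$, the conditional variance of the normal variable $\scp sz$ is
at least $\frac34$. Hence $\PP(|\scp sz|<m^{-5})\le m^{-6}+m^{-5}\le m^{-4}$.
\end{proof}

\section{Limitations}\label{sec:limits}

Theorem~\ref{thm:main} shows that, in exact arithmetic, the missing adjoint and the
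restriction to few vectors do not force any dependence on the condition number.
It has two limitations.
\begin{enumerate}
\item The parameter $\gamma$ is extremely small, and the recurrence relies on
cancellation between numbers of very different size. Our storage bounds count real
numbers, not bits, and the precision needed to imitate the method depends on the
dimensions and on $A$. The absolute constants are also large and have not been
optimized. We do not propose Algorithm~\ref{alg} for floating point computation
and report no experiments.
\item The lower bound of~\cite{DEM} matches our bound only for fixed accuracy and
only up to $\log(2r)$. We do not know whether this logarithm can be removed, or
whether inconsistent problems can be solved exactly with $o(d^2)$ evaluations and
$O(m+d)$ storage.
\end{enumerate}

\end{document}
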